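\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}

\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title[Optimality of delayed linear strategies]{A short proof of the optimality of delayed linear dividend strategies in a Brownian model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Renaud and Simard solved de Finetti's problem for a Brownian motion with drift when the discount rate is positive and the dividend rate is at most a fixed multiple of the surplus: it is optimal to pay nothing below a certain level and to pay at the maximal rate above it. We give a short proof of their theorem. The level is obtained as the minimizer of one explicit function, and minimality supplies both the smooth fit and the inequality needed for verification below the level. No first-passage identity is used and no performance function has to be computed beforehand.
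\end{abstract}

\maketitle

\section{Introduction and main result}

In this paper, we give a short proof of the theorem of Renaud and Simard \cite{RS} on optimal dividends with linearly bounded rates. In de Finetti's classical problem, where payments are unrestricted, the optimal barrier minimizes the derivative $W'$ of a scale function. We show that the problem with a linear bound obeys a similar rule: the optimal level minimizes $W'/|H'|^{\theta}$, where $H$ is a decreasing solution of an Ornstein--Uhlenbeck equation and $\theta$ is an explicit constant. Once the level is chosen in this way, the theorem follows from a few lines of calculus and one application of It\^o's formula.

\subsection{Model and problem formulation}

Fix $\mu\in\reals$ and $\sigma,q,K>0$. Let $B$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. Starting from $x\geq 0$, the uncontrolled surplus is $X_t=x+\mu t+\sigma B_t$. A strategy $\pi$ is a nonnegative, progressively measurable dividend rate $\ell^\pi$. Its controlled surplus and ruin time are
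\[
U^\pi_t=X_t-\int_0^t\ell^\pi_s\,\dd s
\qquad\text{and}\qquad
\tau^\pi=\inf\{t>0\colon U^\pi_t<0\}.
\]

\begin{defi}[Admissible strategies]
The set $\Pi^K$ consists of the strategies $\pi$ such that $0\leq\ell^\pi_t\leq KU^\pi_t$ for $0<t<\tau^\pi$.
\end{defi}

The performance of $\pi\in\Pi^K$ and the optimal value function are
\[
v_\pi(x)=\e_x\left[\int_0^{\tau^\pi}\ee^{-qt}\ell^\pi_t\,\dd t\right]
\qquad\text{and}\qquad
v_\ast(x)=\sup_{\pi\in\Pi^K}v_\pi(x).
\]
A strategy is optimal if it attains the supremum for every initial surplus.

\subsection{Main result}

For $b\geq0$, let $\pi_b\in\Pi^K$ be the strategy with rate $KU^b_t\ind_{\{U^b_t>b\}}$, where
\begin{equation}\label{eq:sde}
\dd U^b_t=\left(\mu-KU^b_t\ind_{\{U^b_t>b\}}\right)\dd t+\sigma\,\dd B_t,\qquad U^b_0=x.
\end{equation}
This equation has a unique strong solution; see Appendix~\ref{A:sde}. As in \cite{RS}, we call $\pi_0$ the linear strategy and, for $b>0$, we call $\pi_b$ the delayed linear strategy at level $b$.

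Let $r_-<0<r_+$ be the roots of $\frac{\sigma^2}{2}r^2+\mu r-q=0$. For $x\geq0$, set
\begin{equation}\label{eq:WH}
W(x)=\ee^{r_+x}-\ee^{r_-x},
\qquad
H(x)=\int_0^\infty s^{q/K-1}\exp\left(-\Big(x-\frac{\mu}{K}\Big)s-\frac{\sigma^2s^2}{4K}\right)\dd s .
\end{equation}
These are positive constant multiples of the functions $W^{(q)}$ and $H^{(q)}_K$ of \cite{RS}. For $H$, this is seen by substituting $t=\sigma s/\sqrt{2K}$ in the integral that defines the parabolic cylinder function there. The constants cancel in the quantity
\[
\Delta=-H(0)/H'(0)>0
\]
and in the equation for the barrier level, which reads
\begin{equation}\label{eq:barrier}
\frac{K}{q}=\frac{\frac{H(b)}{H'(b)}-\frac{W(b)}{W'(b)}}{\frac{W(b)}{W'(b)}-\left(b+\frac{\mu}{q}\right)} .
\end{equation}

\begin{theorem}[Renaud and Simard]\label{T:main}
Let $\mu\in\reals$ and $\sigma,q,K>0$.
\begin{itemize}
\item[(i)] When $\mu K/q^2\leq\Delta$, the strategy $\pi_0$ is optimal.
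\item[(ii)] When $\mu K/q^2>\Delta$, Equation~\eqref{eq:barrier} has exactly one root $b^\ast$ in $[0,\infty)$. This root is positive and the strategy $\pi_{b^\ast}$ is optimal.
\end{itemize}
\end{theorem}

We will see that, in both cases, the level in the theorem is the unique minimizer on $[0,\infty)$ of
\begin{equation}\label{eq:Phi}
\Phi(b)=\ln W'(b)-\theta\ln|H'(b)|,\qquad\text{where}\quad\theta=\frac{q}{q+K}.
\end{equation}

\subsection{Related literature}

The linear strategy goes back to Avanzi and Wong \cite{AW}. Theorem~\ref{T:main}, together with the formula~\eqref{eq:V} for the optimal value function, is due to Renaud and Simard \cite{RS}. Their proof has three stages. First, the performance of every $\pi_b$ is computed from first-passage identities, the strong Markov property and two sequences of approximating strategies. Next, a root of~\eqref{eq:barrier} is located below the inflection point $c^\ast$ of $W$, using recurrence relations for parabolic cylinder functions. Last, the Hamilton--Jacobi--Bellman equation is checked, using the concavity of $W$ on $(0,c^\ast)$ and the convexity of $H$.

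For a positive drift, Locas and Renaud \cite{LR} extended the result to increasing concave bounds. They keep the three stages, but replace the recurrence relations with a differential equation, as we do. Gu\'erin, Mata, Renaud and Roch \cite{GMRR} carried the same plan over to more general diffusions. The recent work \cite{MFRS} on capital injections takes an affine version of the theorem as known.

The proof below has no counterpart of the first stage, and it uses neither $c^\ast$ nor the concavity of $W$ on $(0,c^\ast)$. It does not give the performance of non-optimal levels, which the theorem does not require. Two of its ideas are classical. One is to build a smooth candidate and let It\^o's formula identify it, as Jeanblanc-Picqu\'e and Shiryaev \cite{JS} and Asmussen and Taksar \cite{AT} did for a constant bound. The other is to select a level by minimization: see Loeffen \cite{L} for unrestricted payments, and Kyprianou, Loeffen and P\'erez \cite{KLP} for a constant bound. In those two papers, the function to be minimized is read off the performance functions. Our contribution is the function $\Phi$, the identity~\eqref{eq:key} for its derivative, and the use of minimality in~\eqref{eq:left}. We have not seen these in the literature.

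We proceed as follows. Section~\ref{S:level} identifies the minimizer of $\Phi$, and Section~\ref{S:proof} proves Theorem~\ref{T:main}. Section~\ref{S:discussion}, which is not needed for the theorem, describes how the level depends on $K$ when $\mu>0$. The appendix deals with Equation~\eqref{eq:sde}.

\section{The optimal barrier level}\label{S:level}

We record the few properties of $W$ and $H$ that we need, and then minimize $\Phi$.

\subsection{Preliminaries on $W$ and $H$}

Write $\A f=\frac{\sigma^2}{2}f''+\mu f'-qf$. On $[0,\infty)$, we have
\begin{gather}
\A W=0,\qquad W(0)=0,\qquad W'>0,\qquad \lim_{x\to\infty}W'(x)=\infty,\label{eq:W}\\
\A H(x)=KxH'(x),\qquad H>0,\qquad H'<0,\qquad H''>0.\label{eq:H}
\end{gather}
In particular, $|H'|$ is decreasing. The statements on $W$ are immediate from~\eqref{eq:WH}, and the signs in~\eqref{eq:H} follow by differentiating under the integral. For the remaining equation, fix $x$ and write the integrand in~\eqref{eq:WH} as $k(s)/s$. Since $k$ vanishes at $0$ and at infinity,
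\[
\A H(x)-KxH'(x)=\int_0^\infty\left(\frac{\sigma^2}{2}s^2+(Kx-\mu)s-q\right)\frac{k(s)}{s}\,\dd s=-K\int_0^\infty k'(s)\,\dd s=0 .
\]

\subsection{The barrier level as a minimizer}

Divide the differential equations in~\eqref{eq:W} and~\eqref{eq:H} by $W'$ and $H'$, respectively. As $\Phi'=W''/W'-\theta H''/H'$ and $\theta K=(1-\theta)q$, we obtain
\begin{equation}\label{eq:key}
\frac{\sigma^2}{2q}\,\Phi'(b)=\frac{W(b)}{W'(b)}-\theta\,\frac{H(b)}{H'(b)}-(1-\theta)\left(b+\frac{\mu}{q}\right)=:G(b).
\end{equation}
Clearing the denominator in~\eqref{eq:barrier} gives $G(b)=0$. This creates no new root, because the numerator in~\eqref{eq:barrier} is strictly negative. Thus \emph{the roots of~\eqref{eq:barrier} are the critical points of $\Phi$}.

\begin{proposition}\label{P:min}
The function $\Phi$ has a unique minimizer $b^\ast$ on $[0,\infty)$, and $\Phi'>0$ on $(b^\ast,\infty)$. If $\mu K/q^2\leq\Delta$, then $b^\ast=0$. Otherwise, $b^\ast>0$ and it is the only root of~\eqref{eq:barrier} in $[0,\infty)$.
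\end{proposition}

\begin{proof}
At a zero of $G$ we have $W''/W'=\theta H''/H'<0$, and therefore
\[
G'=\theta\,\frac{HH''}{(H')^2}-\frac{WW''}{(W')^2}>0 .
\]
Hence $G(a)\geq0$ implies $G>0$ on $(a,\infty)$: indeed, $G$ is positive just to the right of $a$, and at a first zero beyond $a$ we would have $G'\leq0$.

Now $G(0)=\theta\left(\Delta-\mu K/q^2\right)$. If $G(0)\geq0$, take $a=0$. If $G(0)<0$, then $\Phi'(0)<0$, while $\Phi(b)\geq\ln W'(b)-\theta\ln|H'(0)|\to\infty$ as $b\to\infty$. So $\Phi$ attains its minimum at some $b^\ast>0$, and $G(b^\ast)=0$. By the first paragraph, $G$ has no other zero and is positive on $(b^\ast,\infty)$.
\end{proof}

\section{Verification lemma and proof of Theorem~\ref{T:main}}\label{S:proof}

The following standard lemma does not assume that $V$ is the performance of a strategy.

\begin{lemma}\label{L:verif}
Let $b\geq0$ and let $V\in C^2([0,\infty))$ have a bounded derivative, with $V(0)=0$. Suppose that $V'\geq1$ on $(0,b]$, that $V'\leq1$ on $(b,\infty)$, and that
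\begin{equation}\label{eq:ode}
\A V(x)+Kx\ind_{\{x>b\}}\left(1-V'(x)\right)=0,\qquad x\geq0 .
\end{equation}
Then $\pi_b$ is optimal and $v_\ast=V$.
\end{lemma}

\begin{proof}
Take $\pi\in\Pi^K$ and drop it from the notation. Apply It\^o's formula to $\ee^{-qs}V(U_s)$ on $[0,t\wedge\tau]$. The stochastic integral has mean zero because $V'$ is bounded, and $V(U_\tau)=0$ on $\{\tau<\infty\}$. By~\eqref{eq:ode},
\begin{align*}
V(x)={}&\e_x\left[\int_0^{t\wedge\tau}\ee^{-qs}\ell_s\,\dd s\right]+\e_x\left[\ee^{-qt}V(U_t)\ind_{\{t<\tau\}}\right]\\
&+\e_x\left[\int_0^{t\wedge\tau}\ee^{-qs}\left(KU_s\ind_{\{U_s>b\}}-\ell_s\right)\left(1-V'(U_s)\right)\dd s\right].
\end{align*}
All three terms are finite, since $0\leq U\leq X$ before ruin. As $t\to\infty$, the first increases to $v_\pi(x)$. The second is at most $\ee^{-qt}\|V'\|_\infty\e_x|X_t|$ in absolute value, so it tends to zero. The third is nonnegative, because $0\leq\ell_s\leq KU_s$ and the two factors in parentheses never have opposite signs, and it vanishes for $\pi=\pi_b$. Hence $v_\pi\leq V=v_{\pi_b}$.
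\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $b=b^\ast$ be the minimizer of $\Phi$. By Proposition~\ref{P:min}, it suffices to show that $\pi_b$ is optimal. Put $\rho=\min\{1,\mu K/(q^2\Delta)\}$ and
\begin{equation}\label{eq:V}
V(x)=
\begin{cases}
\dfrac{W(x)}{W'(b)} & \text{if $0\leq x<b$,}\\[2ex]
(1-\theta)\left(x+\dfrac{\mu}{q}\right)+\theta\rho\,\dfrac{H(x)}{H'(b)} & \text{if $x\geq b$.}
\end{cases}
\end{equation}
We check the hypotheses of Lemma~\ref{L:verif}.

\emph{Smoothness and value at zero.} In case (i), $b=0$, so $V$ is smooth and $V(0)=\theta(\mu K/q^2-\rho\Delta)=0$. In case (ii), $b>0$, $\rho=1$ and $V(0)=0$. At $b$, the two expressions in~\eqref{eq:V} both have slope $1$, their values differ by $G(b)=0$, and their second derivatives differ by $\Phi'(b)=0$. So $V\in C^2([0,\infty))$.

\emph{Above the level.} For $x\geq b$, we have $0<H'(x)/H'(b)\leq1$. As $\rho\leq1$, the function
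\[
1-V'(x)=\theta\left(1-\rho\,\frac{H'(x)}{H'(b)}\right)
\]
is nonnegative and bounded there. Thus $V'$ is bounded on $[0,\infty)$. Moreover, by~\eqref{eq:H},
\[
\A V(x)=-(1-\theta)qx+\theta\rho Kx\,\frac{H'(x)}{H'(b)}=-Kx\left(1-V'(x)\right).
\]

\emph{Below the level.} In case (ii), for $0\leq x\leq b$, we have $\A V(x)=0$ by~\eqref{eq:W}. The inequality $\Phi(x)\geq\Phi(b)$ and the monotonicity of $|H'|$ give
\begin{equation}\label{eq:left}
V'(x)=\frac{W'(x)}{W'(b)}\geq\left(\frac{|H'(x)|}{|H'(b)|}\right)^{\theta}\geq1 .
\end{equation}

By Lemma~\ref{L:verif}, $\pi_b$ is optimal and $v_\ast=V$.
\end{proof}

\section{Discussion}\label{S:discussion}

Suppose that $\mu>0$, which always holds in case (ii). The function $W''(x)=r_+^2\ee^{r_+x}-r_-^2\ee^{r_-x}$ is strictly increasing and vanishes at
\[
c^\ast=\frac{2}{r_+-r_-}\ln\frac{|r_-|}{r_+}>0 .
\]
This is the minimizer of $W'$, that is, the barrier of the classical problem. Since $\theta\to0$ as $K\to\infty$, formula~\eqref{eq:Phi} suggests that $b^\ast$ approaches $c^\ast$. This behaviour is shown numerically in Figure~3 of the arXiv version of \cite{RS}, and it is quickly proved.

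\begin{proposition}
Fix $\mu,\sigma,q>0$. The minimizer $b^\ast=b^\ast(K)$ of $\Phi$ is smaller than $c^\ast$, is nondecreasing in $K$, and tends to $c^\ast$ as $K\to\infty$.
\end{proposition}

\begin{proof}
If $b^\ast>0$, then $\Phi'(b^\ast)=0$ forces $W''(b^\ast)<0$. So $b^\ast<c^\ast$ in both cases.

The proof of Theorem~\ref{T:main} shows that $W'(0)/W'(b^\ast)=\max\{1,v_\ast'(0)\}$. The right-hand side is nondecreasing in $K$, because $\Pi^K$ grows with $K$ and $v_\ast(0)=0$. As $W'$ does not depend on $K$ and is strictly decreasing on $[0,c^\ast]$, the level $b^\ast$ is nondecreasing.

Finally, fix $x\in(0,c^\ast)$. For $K\geq\max\{q,2\mu/x\}$, the integrands of $H'(x)$ and $H''(x)$ are dominated by $(1+s)^2\ee^{-xs/2}$. Hence $H'(x)\to-1/x$ and $H''(x)\to1/x^2$ as $K\to\infty$, so that $\Phi'(x)\to W''(x)/W'(x)<0$. By Proposition~\ref{P:min}, $b^\ast\geq x$ for all large $K$.
\end{proof}

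\begin{thebibliography}{10}

\bibitem{AT}
S.~Asmussen and M.~Taksar, \emph{Controlled diffusion models for optimal dividend pay-out}, Insurance Math. Econom. \textbf{20} (1997), 1--15.

\bibitem{AW}
B.~Avanzi and B.~Wong, \emph{On a mean reverting dividend strategy with Brownian motion}, Insurance Math. Econom. \textbf{51} (2012), 229--238.

\bibitem{GMRR}
H.~Gu\'erin, D.~Mata, J.-F.~Renaud and A.~Roch, \emph{Optimal withdrawals in a general diffusion model with control rates subject to a state-dependent upper bound}, arXiv:2406.12067.

\bibitem{JS}
M.~Jeanblanc-Picqu\'e and A.~N.~Shiryaev, \emph{Optimization of the flow of dividends}, Uspekhi Mat. Nauk \textbf{50} (1995), no.~2, 25--46.

\bibitem{KS}
I.~Karatzas and S.~E.~Shreve, \emph{Brownian motion and stochastic calculus}, second edition, Springer, New York, 1991.

\bibitem{KLP}
A.~E.~Kyprianou, R.~Loeffen and J.-L.~P\'erez, \emph{Optimal control with absolutely continuous strategies for spectrally negative L\'evy processes}, J. Appl. Probab. \textbf{49} (2012), 150--166.

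\bibitem{LR}
F.~Locas and J.-F.~Renaud, \emph{De Finetti's control problem with a concave bound on the control rate}, J. Appl. Probab. \textbf{61} (2024). Our comparison refers to arXiv:2208.00006.

\bibitem{L}
R.~L.~Loeffen, \emph{On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes}, Ann. Appl. Probab. \textbf{18} (2008), 1669--1680.

\bibitem{MFRS}
T.~Mastromonaco, N.~Fendri, J.-F.~Renaud and C.~Simard, \emph{A new perspective on the L{\o}kka-Zervos dichotomy for absolutely continuous dividend strategies}, arXiv:2604.13302.

\bibitem{RS}
J.-F.~Renaud and C.~Simard, \emph{A stochastic control problem with linearly bounded control rates in a Brownian model}, SIAM J. Control Optim. \textbf{59} (2021). Our comparison refers to arXiv:2007.06330.

\end{thebibliography}

\appendix

\section{Existence of the process given by~\eqref{eq:sde}}\label{A:sde}

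In \cite{RS}, a strong solution is built by pathwise approximation. It can also be obtained from two textbook results. First, an equation $\dd U_t=\beta(U_t)\,\dd t+\sigma\,\dd B_t$, with $\sigma>0$ constant and $\beta$ Borel of at most linear growth, has a weak solution on each bounded time interval \cite[Proposition~5.3.6]{KS}. Second, weak existence and pathwise uniqueness imply strong existence, by the Yamada--Watanabe theorem \cite[Corollary~5.3.23]{KS}.

Here $\beta(u)=\mu-Ku\ind_{\{u>b\}}$ has linear growth, and it is nonincreasing because $b\geq0$. Two solutions $U$ and $\widetilde U$ with the same starting point and the same Brownian motion therefore satisfy
\[
(U_t-\widetilde U_t)^2=2\int_0^t(U_s-\widetilde U_s)\big(\beta(U_s)-\beta(\widetilde U_s)\big)\,\dd s\leq0 .
\]
So~\eqref{eq:sde} has a unique strong solution on each bounded time interval, and hence on $[0,\infty)$.

\end{document}
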